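# Best-Reply Matching with Three Players: Universal Dynamics and Undecidable Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the continuous time limit of the myopic adjustment process of Kosfeld, Droste, and Voorneveld (2002). With two players all its solutions converge and all its steady states are Lyapunov stable. We consider three-player games with a common payoff, unique best replies to pure profiles, and exactly one pure Nash equilibrium. Every polynomial flow on a cube that has rational coefficients and points inward at the boundary is reproduced exactly in such a game, and the copy of its global attractor attracts all completely mixed initial states. Moreover, from any Turing machine one can compute such a game in which the equilibrium is globally asymptotically stable if the machine halts from every configuration. Otherwise the equilibrium is unstable and some solutions do not converge. Hence, with no bound on the number of strategies, no algorithm decides whether a strict equilibrium is stable, or whether adjustment leads to best-reply matching. These conclusions survive all small payoff perturbations. *Journal of Economic Literature* Classification Numbers: C62, C72, C73, D83.

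## 1 Introduction

In this paper, we ask in which games myopic adjustment leads to best-reply matching, and we show that with three players no algorithm can tell. The adjustment process is that of Kosfeld, Droste, and Voorneveld (2002), henceforth KDV. After each round, every player shifts a little probability toward his best reply to what his opponents have just done. When the shifts are small, play follows a system of differential equations. Its steady states are the best-reply matching equilibria of Droste *et al.* (2003), in which each strategy is used as often as it is a best reply.

For two players the system is linear and well understood. A result of Hofbauer, published in the appendix of KDV, shows that every solution converges and every steady state is Lyapunov stable. KDV regard explicit stability results for general games as out of reach. Still, the system depends only on a finite table of best replies, so one might hope for a combinatorial criterion. At the least, one would expect a criterion for the simplest strategic situations.

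We examine such a situation. Three players share one payoff function, best replies to pure profiles are unique, and there is a single pure Nash equilibrium. This equilibrium is strict, it is the best outcome for everybody, and every sequence of individual best replies ends there. We call these games strict team games.

Our first result (Proposition 8) is that adjustment in strict team games is universal. Take any polynomial vector field with rational coefficients that points into a cube along its boundary. Then there is a strict team game whose dynamics contain an exact copy of this flow, at a different constant speed. The copy of the global attractor is stable and attracts every completely mixed initial state. In particular, players with identical interests can settle on limit cycles or strange attractors.

Our second and main result (Proposition 10) associates a strict team game with every Turing machine. If the machine halts from every configuration, the equilibrium is globally asymptotically stable. If not, the equilibrium is unstable, and some solutions starting arbitrarily close to it never converge. It follows that local stability, global stability, and convergence to best-reply matching are all undecidable when the number of strategies is unrestricted. There is also no computable bound on the time to convergence. By Hofbauer's result, three is the least number of players for which Lyapunov stability or convergence can fail at all.

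The ordinal nature of the process makes these findings robust. Payoffs can be perturbed freely without changing a single coefficient of the system, so the difficulty occurs on open sets of games and cannot be removed by a genericity assumption. The same feature is the main obstacle in the proofs, since there are no real parameters to tune. All coefficients must be zeros and ones, they must come from a common payoff function, and the flow must be controlled on the whole state space.

The process is the case of sample size one of the sampling best response dynamics of Sandholm (2001) and Oyama *et al.* (2015). It is known that sampling can destabilize strict equilibria. For the related best experienced payoff dynamics, Sandholm *et al.* (2020) and Izquierdo and Izquierdo (2022) give conditions for stability and instability. We show that for best-reply matching no checkable condition can be both necessary and sufficient. This contrasts with the replicator dynamics, under which strict equilibria are always asymptotically stable (Hofbauer and Sigmund, 1998).

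Universality results for population dynamics go back to Smale (1976). Andrade *et al.* (2021) approximate arbitrary flows by replicator dynamics, and Andrade *et al.* (2022) show that reachability is undecidable for these dynamics. Their simulations take place on an invariant submanifold and use specially chosen payoffs. Hirota (2026) shows that the probability of reaching a strict equilibrium under the replicator dynamics can be noncomputable. There the equilibrium is stable and its basin is in question, whereas here stability itself is undecidable.

Outside game theory, Korda (2026) proves that Lyapunov stability is undecidable for polynomial vector fields. Shevchenko *et al.* (2026) prove the same for global asymptotic stability of homogeneous fields. These results confirm conjectures of Arnold, and we claim no novelty for the undecidability of stability in general polynomial systems. They do not cover the special quadratic systems that arise from games, and we do not use them. Our argument starts from the theorem of Hooper (1966), as do Blondel *et al.* (2001) for piecewise affine maps.

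Section 2 sets up the model. Section 3 represents polynomial flows by finite multiplication tables, and Section 4 turns such tables into games. Universality is proved in Section 5 and undecidability in Section 6. Section 7 returns to the stochastic process, and Section 8 concludes. The simulation of Turing machines is in the appendix.

## 2 Model

Consider a finite game in which each player $i$ has a unique best reply $B_i(s_{-i})$ to every pure profile $s_{-i}$ of his opponents. Let $\Delta$ be the set of mixed-strategy profiles. In period $k$ a pure profile $s^k$ is drawn from $\sigma^k\in\Delta$, independently across players, and strategies are adjusted according to

$$\sigma_i^{k+1}=(1-\theta)\sigma_i^k+\theta\,\mathbf 1_{B_i(s^k_{-i})},\qquad 0<\theta<1. \tag{1}$$

For small $\theta$, on the time scale $t=k\theta$, this process is approximated by

$$\dot\sigma_i(s_i)=\sum_{\{s_{-i}\,\mid\, B_i(s_{-i})=s_i\}}\sigma_{-i}(s_{-i})-\sigma_i(s_i). \tag{2}$$

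The steady states of (2) are the best-reply matching equilibria (KDV, Propositions 1 and 3).

**Definition 1** *A strict team game is a three-player game in which all players have the same payoff function, best replies to pure profiles are unique, and there is exactly one pure Nash equilibrium $s^*$.*

A switch to a best reply raises the common payoff, so every sequence of such switches ends at $s^*$. We measure the distance from $s^*$ by $|\sigma|=\max_i(1-\sigma_i(s_i^*))$. On signed measures, $\|\cdot\|$ denotes the $\ell^1$ norm.

Let a polynomial vector field leave a compact set $X$ forward invariant. A solution is *complete* if it is defined and lies in $X$ for all $t\in\mathbb R$. The set $K$ of points on complete solutions is the *global attractor*. We use the following standard facts (see Hale, 1988).

**Lemma 2** *(i) $K$ is compact, and solutions approach $K$ uniformly in the initial state. Every limit point of a solution in $X$, as $t\to\infty$ or $t\to-\infty$, lies on a complete solution consisting of such limit points.*

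*(ii) Let $\Lambda$ be compact and forward invariant. Suppose that $\Lambda$ has a neighborhood such that every complete solution lying in it for all $t\le0$ is in $\Lambda$ at $t=0$. Then $\Lambda$ is Lyapunov stable. In particular, if $K$ is a single point, that point is globally asymptotically stable.*

*(iii) If $x$ is bounded on $\mathbb R$ and $\dot x=g-x$, then $x(t)=\int_{-\infty}^te^{s-t}g(s)\,ds$, so $\sup\|x\|\le\sup\|g\|$. For scalar $x$, the inequality $\dot x\le g-x$ gives the corresponding upper bound.*

**Proof.** Part (i) follows by taking limits of time-shifted solutions, and (iii) by variation of constants. If $\Lambda$ is not stable, then for some small $\varepsilon$ there are solutions that start ever closer to $\Lambda$ and reach distance $\varepsilon$. The times at which they first do so tend to infinity. Shifting these times to zero and taking a limit gives a complete solution that contradicts the assumption in (ii). $\square$

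## 3 Flows and Multiplication Tables

Let $*$ be any binary operation on a finite set $A$. We extend it bilinearly, so that $(\mu*\mu')(a)=\sum_{a'*a''=a}\mu(a')\mu'(a'')$. On the set $\Delta(A)$ of probability distributions, consider the system

$$\dot\mu=\mu*\mu-\mu. \tag{3}$$

It describes a population in which each newcomer takes the product of the types of two random parents.

**Definition 3** *A vector field $f$ on $[0,1]^d$ is admissible if it is polynomial with rational coefficients and, on each face $\{u_j=0\}$ or $\{u_j=1\}$, the component $f_j$ either vanishes identically or points strictly inward everywhere. Its global attractor is denoted by $K(f)$.*

**Lemma 4** *From an admissible $f$ one can compute a finite set $A$, an operation $*$, a subset $A_0\subset A$, a polynomial map $\Psi:[0,1]^d\to\Delta(A)$, and a number $\lambda_0>0$ with the following properties.*

*(i) $\Psi$ has a linear left inverse, $\Psi(u)(A\setminus A_0)=u_d$, and $\Psi(u)$ has full support for interior $u$.*

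*(ii) If $\dot u=f(u)$, then $\Psi(u(\lambda_0t))$ solves (3).*

*(iii) Every complete solution of (3) arises in this way from a complete solution $u$.*

The proof uses recombination as in Geiringer (1944). Product states and the use of an agent's state as a coin are familiar from population protocols (Huang and Huls, 2022; Alistarh *et al.*, 2017).

**Proof.** *Step 1: Bernstein coefficients.* Put $g_j(u)=u_j+\varepsilon f_j(u)$. For small $\varepsilon>0$, the polynomial $g_j$ is either strictly positive on the cube or $u_j$ times a strictly positive polynomial. The same holds for $1-g_j$, with $1-u_j$ in place of $u_j$.

The Bernstein coefficients of degree $k$ of a polynomial differ from its values at the grid points by $O(1/k)$. Nonnegativity of these coefficients is preserved by raising the degree and by multiplying by $u_j$ or $1-u_j$. A search therefore finds a rational $\varepsilon$ and a degree $k$ for which all Bernstein coefficients of all $g_j$ lie in $[0,1]$.

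Let $\Xi=\{0,1\}^{d\times k}$ and $N=dk$. Let $\pi_u$ be the distribution on $\Xi$ with independent entries, those in row $j$ having mean $u_j$. Then $g_j(u)$ is the expectation under $\pi_u$ of a rational-valued function $\hat g_j:\Xi\to[0,1]$.

*Step 2: A random rule.* We define two ways of producing an array from parents $\xi,\xi'\in\Xi$.

- Rule Rec takes each entry from $\xi$ or $\xi'$, independently and with equal probability. It then permutes each row uniformly at random.
- Rule Upd copies $\xi$ and picks a position $(j,l)$ uniformly. It overwrites this entry by a bit with mean $\hat g_j(\xi')$.

We view both rules as bilinear maps on distributions. With $D\pi_u$ denoting the derivative in $u$,

$$\mathrm{Rec}(\pi_u,\pi_u)=\pi_u,\qquad \mathrm{Upd}(\pi_u,\pi_u)-\pi_u=\tfrac{\varepsilon}{N}\,D\pi_u\,f(u).$$

Let $\gamma=1/(30N^3)$, $Q=(1-\gamma)\mathrm{Rec}+\gamma\,\mathrm{Upd}$, and $\lambda_0=\gamma\varepsilon/N$. If $\dot u=\lambda_0f(u)$, then $\pi_u$ solves

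$$\dot\zeta=Q(\zeta,\zeta)-\zeta. \tag{4}$$

*Step 3: Complete solutions of (4).* Let $\zeta$ be one, and let $u_j(t)$ be the expected average of row $j$ under $\zeta(t)$. Let $V$ be the least number such that, at all times, the marginals of $\zeta$ and $\pi_u$ on any $l$ positions are within distance $l^2V$.

The marginal of $\mathrm{Rec}(\zeta,\zeta)$ on $l$ positions is a mixture of products of two marginals of $\zeta$. These involve $J$ and $l-J$ positions, where $J$ is binomial with parameters $l$ and $1/2$. For $l\ge2$, its distance from the marginal of $\pi_u$ is thus at most

$$V\,\mathbb E[J^2+(l-J)^2]=V(l^2+l)/2\le\tfrac34l^2V.$$

For $l=1$ the distance is zero, because of the random permutation.

Next, $\|\mathrm{Upd}(\zeta,\zeta)-\mathrm{Upd}(\pi_u,\pi_u)\|\le2N^2V$. Since Rec preserves $u$, we have $\dot u=\lambda_0f(u)+r$ with $|r_j|\le2\gamma N^2V$. Hence $\|D\pi_u\,r\|\le4\gamma N^3V$. The difference $E=\zeta-\pi_u$ satisfies

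$$\dot E=(1-\gamma)\big(\mathrm{Rec}(\zeta,\zeta)-\pi_u\big)+\gamma\big(\mathrm{Upd}(\zeta,\zeta)-\mathrm{Upd}(\pi_u,\pi_u)\big)-D\pi_u\,r-E.$$

Lemma 2(iii), applied to each marginal, gives $V\le(\frac34+6\gamma N^3)V=\frac{19}{20}V$. So $V=0$, which means that $\zeta=\pi_u$ and $\dot u=\lambda_0f(u)$.

*Step 4: Removing the randomness.* All probabilities in $Q$ are rational. Hence $Q$ is the average of a finite list of deterministic rules $q_h:\Xi\times\Xi\to\Xi$, indexed by $h\in\mathbb Z_H$. As Rec may take all entries from $\xi$, the list can be chosen so that some $q_{h_0}$ ignores its second argument. Define

$$A=\Xi\times\mathbb Z_H,\qquad(\xi,h)*(\xi',h')=(q_h(\xi,\xi'),\,h'+1).$$

Let $\Psi(u)$ be the product of $\pi_u$ and the uniform distribution on $\mathbb Z_H$. Let $A_0$ consist of the elements whose array has a zero in position $(d,1)$. The product of $\zeta$ and the uniform distribution solves (3) exactly when $\zeta$ solves (4). This proves (i) and (ii).

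For (iii), let $\mu$ be a complete solution of (3), and let $\rho$ denote the shift $h\mapsto h+1$. The $h$-marginal of $\mu$ solves a linear equation with matrix $\rho-I$. The nonzero eigenvalues of this matrix have negative real part. Being bounded on $\mathbb R$, the marginal is uniform.

Now $E'=\mu-\rho\mu$ satisfies $\dot E'=\mu*E'-E'$ and has zero $h$-marginal. The part of $\mu$ with $h=h_0$ has mass $1/H$ and contributes nothing to $\mu*E'$. Therefore $\|\mu*E'\|\le(1-1/H)\|E'\|$, and $E'=0$ by Lemma 2(iii). So $\mu$ is the product of a complete solution of (4) and the uniform distribution, and Step 3 applies. $\square$

## 4 A Class of Team Games

Fix any finite set $A$ with an operation $*$ and a subset $A_0$. Throughout, $m=100$ and $p=1/m$.

### 4.1. The Best-Reply Structure

Each player has the strategy set $F\cup\{o,\beta,\dagger\}$, where $F=A\times\mathbb Z_m$. A strategy $(a,c)\in F$ has *type* $a$ and *color* $c$. Players are numbered modulo 3. Figure 1 gives the reply of player $i$. The row is the strategy of player $i-1$, and the column is that of player $i+1$.

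| | $(a',c')$ | $o$ | $\beta$ | $\dagger$ |
|---|---|---|---|---|
| $(a,c)$ | $(a*a',c'+1)$ if $c=0$; otherwise $\dagger$ | $(a,c+1)$ | $(a,c+1)$ | $\dagger$ |
| $o$ | $\beta$ if $a'\in A_0$; otherwise $\dagger$ | $o$ | $o$ | $o$ |
| $\beta$ | $(a',c'-1)$ | $o$ | $o$ | $o$ |
| $\dagger$ | $\dagger$ | $o$ | $o$ | $o$ |

Figure 1: The best replies

Near the profile $(o,o,o)$, strategies in $F$ are passed from player to player, so to first order they neither spread nor die out. Their fate is decided by rare encounters. Types in $A_0$ provoke $\beta$, which multiplies strategies in $F$. The other types provoke $\dagger$, which removes them. Meanwhile the types evolve according to $*$.

**Lemma 5** *One can compute an integer-valued common payoff function whose best replies are those of Figure 1. The resulting game $G(A,*,A_0)$ is a strict team game with $s^*=(o,o,o)$.*

**Proof.** A *move* is a change of one player's strategy to the one prescribed by Figure 1. We first show that there is no cycle of moves. In a cycle, consecutive moves are made by different players. Moreover, every strategy held by a player who moves is the result of one of his moves.

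After a move to $o$, nobody uses a strategy in $F$, and all later moves are to $o$. So a cycle contains no move to $o$, and a player who is at $o$ stays there throughout. Suppose this is player 3. Then players 1 and 2 both move. The replies of player 1 lie outside $F$, so player 2 can only move to $o$, a contradiction. Thus nobody is at $o$.

It follows that nobody moves to $\beta$. Suppose player 3 stays at $\beta$. To avoid moves to $o$, players 1 and 2 must be in $F$. After one move they hold $(a,c)$ and $(a,c+1)$, and neither moves again. Thus nobody is at $\beta$.

Suppose some player moves to $\dagger$. The next mover faces $\dagger$ and must also move to $\dagger$. After that, only a move to $o$ is possible. Thus every move is to a product $(a*a',c'+1)$, and all three players are in $F$ throughout.

A move by $i$ now requires $c_{i-1}=0$ and sets $c_i=c_{i+1}+1$. Suppose it is followed by a move of $i+1$. This sets $c_{i+1}=1$, so the next mover must be $i$, who sets $c_i=2$. Then no further move of this kind is possible. Hence every move of a player $i$ is followed by a move of $i-1$. That requires $c_{i+1}=0$, so the move of $i$ has set $c_i=1$. The third move would have to be made by $i+1$, which requires $c_i=0$. So there is no cycle.

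Next, consider a profile with no available move. If nobody is in $F$, it is $(o,o,o)$. If somebody is in $F$, then nobody is at $o$, and hence nobody is at $\beta$. Nobody is at $\dagger$ either, since the player in $F$ would then move. So all three replies are products. This requires all colors to be zero and also $c_i=c_{i+1}+1$, which is impossible.

Finally, let the payoff at a profile be minus the length of the longest sequence of moves starting there (cf. Voorneveld, 2000). Each move raises this payoff by at least one. So Figure 1 gives the unique best replies, and $(o,o,o)$ is the only pure equilibrium. $\square$

Changing each player's payoffs by less than $1/2$ leaves the best replies unchanged. Everything that we prove about the dynamics of these games therefore holds on an open set of payoffs.

### 4.2. Synchronization

Let $y_i$ be the restriction of $\sigma_i$ to $F$. Write $R_i=\|y_i\|$, $b_i=\sigma_i(\beta)$, and $\nu_i=1-\sigma_i(o)$. System (2) becomes

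$$\begin{aligned}\dot y_i(a,c)={}&(1-\nu_{i+1}+b_{i+1})\,y_{i-1}(a,c-1)+b_{i-1}\,y_{i+1}(a,c+1)\\&+\sum_{a'*a''=a}y_{i-1}(a',0)\,y_{i+1}(a'',c-1)-y_i(a,c),\end{aligned}\tag{5}$$

$$\dot b_i=(1-\nu_{i-1})\,y_{i+1}(A_0\times\mathbb Z_m)-b_i, \tag{6}$$

$$\dot\nu_i=R_{i-1}+R_{i+1}-R_{i-1}R_{i+1}-\nu_i. \tag{7}$$

A state is *synchronous* if all players use the same mixed strategy and $y_i(a,c)$ does not depend on $c$. By (5)–(7), synchronous states remain synchronous.

**Lemma 6** *Every state in the global attractor $K$ of (2) is synchronous and satisfies $R_i\le2p$ and $\nu_i\le4p$.*

**Proof.** *Step 1: Strategy $o$ is always present.* A strategy with positive probability keeps positive probability. The best reply to two such strategies has positive probability at all later times. Follow a sequence of moves from a profile in the initial support to $s^*$. This shows that $\sigma_i(o)>0$ at time 1 for every initial state. By compactness, there is $c_0>0$ with $1-\nu_i\ge c_0$ on $K$.

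*Step 2: Colors are uniform.* Fix a complete solution. In (5), regard $b$, $\nu$, and the factors $y_{i-1}(a',0)$ in the sum as given functions of time. Then (5) is a linear system $\dot y=(L(t)-I)y$. The matrix $L(t)$ is nonnegative and commutes with the color shift $\rho$. Within each block $L_{ij}(t)$ all columns have the same sum, which is at most one, and $L_{ii}=0$.

Let $\Theta$ be the propagator of this system from $t$ to $t+1$. Its blocks $\Theta_{ij}$ are nonnegative and have constant column sums $W_{ij}\le e$. Moreover, $R_i(t+1)=\sum_jW_{ij}R_j(t)$.

By Step 1, $L\ge c_0P$, where $P$ is the permutation $(i-1,a,c-1)\mapsto(i,a,c)$. As 3 does not divide $m$, this permutation is a single cycle for each type $a$. Since $\Theta\ge e^{-1}\exp(c_0P)$, there is $\kappa>0$, independent of $t$, that bounds from below every entry of $\Theta$ connecting two indices of the same type.

The difference $E=y-\rho y$ solves the same linear system, and $\sum_cE_j(a,c)=0$ for all $j$ and $a$. We may therefore subtract $\kappa$ from all the entries just mentioned without changing $\Theta E$. This gives

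$$\|E_i(t+1)\|\le\sum_j(W_{ij}-m\kappa)\|E_j(t)\|\le\Big(1-\frac{m\kappa}{e}\Big)\sum_jW_{ij}\|E_j(t)\|.$$

Thus a bound $\|E_j(t)\|\le CR_j(t)$ for all $j$ improves by a fixed factor in each unit of time. The bound holds with $C=2$ at all times, so $E=0$. We can write $y_i(a,c)=p\,x_i(a)$, and (5) reduces to

$$\dot x_i=x_{i-1}-x_i+N_i,\qquad N_i=(b_{i+1}-\nu_{i+1})x_{i-1}+b_{i-1}x_{i+1}+p\,x_{i-1}*x_{i+1}. \tag{8}$$

*Step 3: Deviations are rare.* Let $r$ be the maximum of $R_i$ over $K$ and $i$. Along a complete solution put $v(t)=\int_{-\infty}^te^{s-t}R_{i+1}(s)\,ds$. Then $v\le r$, and $v\le\nu_{i-1}$ by (7). Using (6), the function $\psi=b_i-v+v^2/2$ satisfies

$$\dot\psi\le(1-v)R_{i+1}-b_i-(1-v)(R_{i+1}-v)=-b_i+v-v^2\le-\psi.$$

Hence $\psi\le0$, and $b_i\le r-r^2/2$ for every $i$.

Consider a point of $K$ at which $R_i=r$, so that $\dot R_i=0$. Summing (8) and using $\nu_{i+1}-b_{i+1}\ge R_{i+1}$ gives

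$$0\le(1-R_{i+1})(R_{i-1}-r)-r(r/2-p)R_{i+1}.$$

If $r>2p$, this forces $R_{i+1}=0$ and $R_{i-1}=r$. The same argument for player $i-1$ then forces $R_i=0$, a contradiction. So $R_i\le2p$ and $b_i\le2p$, and (7) gives $\nu_i\le4p$.

*Step 4: The players agree.* Let $X$ be the supremum of $\|x_i-x_j\|$ over all times and pairs of players. By (6), (7), and Lemma 2(iii), we have $|\nu_i-\nu_j|\le2X$ and $|b_i-b_j|\le2X$. The three terms of $N_i$ contribute at most $12pX$, $6pX$, and $pX$ to $\|N_i-N_j\|$. So $\|N_i-N_j\|\le20pX$.

The differences $\delta_i=x_i-x_{i+1}$ sum to zero and satisfy $\dot\delta_i=\delta_{i-1}-\delta_i+N_i-N_{i+1}$. The propagator of the linear part is a $3\times3$ matrix whose entries are within $\frac23e^{-3t/2}$ of $\frac13$. On triples that sum to zero, it has norm at most $2e^{-3t/2}$ with respect to $\max_i\|\delta_i\|$. Variation of constants gives $X\le\frac43\cdot20pX$. Hence $X=0$. $\square$

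At a synchronous state we drop the player index. If $R>0$, we write $y(a,c)=pR\mu(a)$ with $\mu\in\Delta(A)$. We also put $w=\mu(A\setminus A_0)$ and $\eta=2b-\nu$.

**Lemma 7** *Along a synchronous solution, $R$ is either identically zero or always positive. In the latter case*

$$\dot\mu=pR\,(\mu*\mu-\mu), \tag{9}$$

$$\dot R=R(\eta+pR),\qquad\dot\nu=2R-R^2-\nu,\qquad\dot\eta=R^2-2\nu R-2(1-\nu)wR-\eta, \tag{10}$$

$$\frac{d}{dt}(\log R+\eta)=R\big(p+R-2\nu-2(1-\nu)w\big), \tag{11}$$

*and $\int R\,dt=\infty$ over every half-line on which the solution lies in $\Delta$. The only complete solution with $R=0$ is $s^*$.*

**Proof.** At synchronous states, (8) reads $\dot x=\eta x+p\,x*x$. Together with (6) and (7), this gives the equations and the first claim.

Since $0\le b\le\nu$, we have $|\eta|\le\nu$. By (10), $\int\nu\le2\int R+1$ over any interval. So $\log R$ varies by at most $3\int R+1$ over that interval. If $\int R$ were finite over a half-line, $R$ would be bounded away from zero there, a contradiction. The last claim follows from (7) and Lemma 2(iii). $\square$

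Thus, on every complete solution other than $s^*$, the distribution of types is a complete solution of (3), traversed with the clock $\tau(t)=p\int_0^tR$.

## 5 Limit Behavior

We now show that strict team games can display the long-run behavior of any admissible flow.

**Proposition 8** *From an admissible vector field $f$ on $[0,1]^d$ one can compute a strict team game for which there are an injective polynomial map $\Phi:[0,1]^d\to\Delta$ and a constant $\lambda>0$ with the following properties.*

*(i) If $\dot u=f(u)$, then $\Phi(u(\lambda t))$ solves (2).*

*(ii) The set $\Lambda=\Phi(K(f))$ is Lyapunov stable, and every solution of (2) with a completely mixed initial state converges to $\Lambda$.*

**Proof.** Take $(A,*)$ and $\Psi$ from Lemma 4, and consider the game $G(A,*,A)$. Here $w=0$, so (10) is autonomous. Let $R^*\in(p/3,p/2)$ solve $2R^2-3R+p=0$. Put $\nu^*=2R^*-R^{*2}$ and $\eta^*=-pR^*$. This is a steady state of (10). It gives $\beta$ probability $(1-\nu^*)R^*$ and $\dagger$ probability $R^{*2}(1-R^*)$, so it is feasible.

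Let $\Phi(u)$ be the synchronous state with these values and with $\mu=\Psi(u)$. Then (i) follows from (9) and Lemma 4, with $\lambda=pR^*\lambda_0$.

*Step 1: Every compact union $C$ of complete solutions on which $R>0$ lies in $\Lambda$.* Let $D=\max_C|R-R^*|$, so that $D\le2p$. Lemmas 2(iii) and 6, applied to (10), give in turn

$$|\nu-\nu^*|\le2D,\qquad|\eta-\eta^*|\le14pD,\qquad|\dot R|\le30p^2D$$

on $C$. The function $g=\nu-2R+R^2$ satisfies $\dot g=-g-(2-2R)\dot R$, so $|g|\le60p^2D$. For $\ell=\log(R/R^*)+\eta-\eta^*$, equation (11) reads

$$\dot\ell=-R\big[(R-R^*)(3-2R-2R^*)+2g\big].$$

At a point of $C$ where $|\ell|$ is maximal, $\dot\ell=0$. There $|R-R^*|\le60p^2D$, so $R\ge p/4$ and $|\log(R/R^*)|\le240pD$. It follows that $|\ell|\le254pD$ on all of $C$, and so $|\log(R/R^*)|\le268pD$ on $C$. Since $R$ and $R^*$ are at most $2p$, we obtain $D\le536p^2D$.

Hence $D=0$, and $(R,\nu,\eta)=(R^*,\nu^*,\eta^*)$ on $C$. Now (9) and Lemma 4(iii) give $C\subset\Lambda$.

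*Step 2: If $Y=R_1+R_2+R_3$ is positive initially, then $\liminf_{t\to\infty}Y>0$.* Let $R_i^0$ be the mass of color zero in $y_i$. Summing (5) gives

$$\dot Y=\sum_i\big[(b_{i+1}-\nu_{i+1})R_{i-1}+(b_{i-1}+R^0_{i-1})R_{i+1}\big]. \tag{12}$$

So $|\dot Y|\le Y\max_i\nu_i$, and $Y$ stays positive. By Lemmas 2(i) and 6, $|\dot Y|\le Y/20$ for large $t$. Since $\dot\nu_i\le Y-\nu_i$, it follows that $\nu_i\le2Y$ for large $t$, and then $|\dot Y|\le2Y^2$.

Suppose $\liminf Y=0$. Choose $t_k\to\infty$ with $Y(t_k)\to0$ and $\dot Y(t_k)\le0$. Then $Y(t_k+s)/Y(t_k)\to1$ locally uniformly in $s$. Along a subsequence, the functions $(y,b,\nu)(t_k+\cdot)/Y(t_k)$ converge to a solution of

$$\dot y=(P-I)y,\qquad\dot b_i=R_{i+1}-b_i,\qquad\dot\nu_i=R_{i-1}+R_{i+1}-\nu_i$$

that is bounded on $\mathbb R$ and has $Y=1$. Here $P$ is the permutation from the proof of Lemma 6. Boundedness forces $Py=y$. So in the limit $R_i=b_i=1/3$, $R_i^0=p/3$, and $\nu_i=2/3$. By (12), $\dot Y(t_k)/Y(t_k)^2\to p/3>0$, a contradiction.

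*Step 3: Proof of (ii).* By Step 2 and Lemma 2(i), Step 1 applies to the limit set of any solution with a completely mixed initial state. Such a solution therefore converges to $\Lambda$.

Now suppose a complete solution stays in the neighborhood $\{Y>R^*\}$ of $\Lambda$ for $t\le0$. By Step 2, $Y$ is bounded away from zero on all of $\mathbb R$. By Step 1, the closure of this solution lies in $\Lambda$. Lemma 2(ii) gives stability. $\square$

Every smooth vector field that points strictly into the cube can be approximated in $C^1$ by admissible ones. Hyperbolic attractors persist under such approximation, and an attractor within an attractor is again an attractor (Conley, 1978). Proposition 8 therefore yields stable limit cycles and hyperbolic strange attractors in strict team games. The proof also identifies the best-reply matching equilibria of the game. They are $s^*$ and the images under $\Phi$ of the zeros of $f$.

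## 6 Stability Analysis

A *configuration* of a Turing machine consists of any internal state and any content of the two-sided infinite tape. The machine is *mortal* if it halts from every configuration, and *immortal* otherwise. Hooper (1966) proves that no algorithm decides whether a given machine is mortal.

**Lemma 9** *From a Turing machine $M$ one can compute an admissible vector field $f$ on $[0,1]^8$, with last coordinate $w$, that has the following properties.*

*(i) If $M$ is mortal, then $w=1$ on $K(f)$.*

*(ii) If $M$ is immortal, there is a solution with an interior initial point along which $w\le1/800$ and $f$ is bounded away from zero for all $t\ge0$.*

The proof is in the appendix. We can now state the main result.

**Proposition 10** *From a Turing machine $M$ one can compute a strict team game $G_M$ with integer payoffs that has the following properties.*

*(i) If $M$ is mortal, then $s^*$ is globally asymptotically stable under (2), and solutions converge to it uniformly.*

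*(ii) If $M$ is immortal, then every neighborhood of $s^*$ contains a completely mixed state whose solution has a limit point $\sigma$ such that $|\sigma|\ge1/600$ and $\sigma$ is not a best-reply matching equilibrium. In particular, $s^*$ is not Lyapunov stable, and these solutions do not converge.*

**Proof.** Apply Lemma 4 to the field of Lemma 9, and let $G_M=G(A,*,A_0)$. By Lemma 4(i), the variable $w$ of Lemma 7 agrees at $\mu=\Psi(u)$ with the last coordinate of $u$.

(i) Suppose there is a complete solution other than $s^*$. By Lemmas 6 and 7 it is synchronous, has $0<R\le2p$, and its type distribution runs through a complete solution of (3). By Lemmas 4(iii) and 9(i), $w=1$ throughout. Equation (11) then gives

$$\frac{d}{dt}(\log R+\eta)=R(p+R-2)\le-R.$$

Since $\int_{-\infty}^0R=\infty$, the function $\log R+\eta$ tends to $+\infty$ as $t\to-\infty$. But this function is at most one. Hence $K=\{s^*\}$, and Lemma 2 applies.

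(ii) Let $u$ be the solution in Lemma 9(ii). For small $\varepsilon>0$, start from the synchronous state with $\mu=\Psi(u(0))$ in which each of $F$, $\beta$, and $\dagger$ has probability $\varepsilon$. This state is completely mixed and has distance $3\varepsilon$ from $s^*$. By (9), $\mu(t)=\Psi(u(\lambda_0\tau(t)))$, so $w\le p/8$ at all times.

Suppose $\limsup R<p/6$. Then $\nu<p/3$ for large $t$, by (10). From then on, the right-hand side of (11) is at least

$$R\big(p-\tfrac23p-\tfrac14p\big)=\tfrac1{12}pR.$$

Since $\int_0^\infty R=\infty$, this again makes $\log R+\eta$ tend to $+\infty$, which is impossible.

So the solution has a limit point with $R\ge p/6=1/600$. At this point $\mu=\Psi(\bar u)$ for some $\bar u$ with $f(\bar u)\ne0$. As $\Psi$ has a linear left inverse, (9) shows that $\dot\mu\ne0$ there. The limit point is therefore not a steady state. $\square$

**Corollary 11** *For each of the following statements about (2), no algorithm decides whether it holds in a given strict team game with integer payoffs:*

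*(a) the strict equilibrium is Lyapunov stable;*

*(b) it is asymptotically stable;*

*(c) it is globally asymptotically stable;*

*(d) every solution converges;*

*(e) every solution approaches the set of best-reply matching equilibria.*

*Moreover, there is no computable function $T$ of the game such that, whenever (c) holds, every solution satisfies $|\sigma(T)|\le1/1000$.*

**Proof.** Each statement holds in $G_M$ if and only if $M$ is mortal, so Hooper's theorem gives the first claim.

If $M$ is immortal, the limit point in Proposition 10(ii) lies on a complete solution. So for every $T$ there is an initial state with $|\sigma(T)|\ge1/600$. For given $T$, the maximum of $|\sigma(T)|$ over initial states can be computed to any precision, by numerical integration on a grid. A computable function $T$ as in the statement would thus decide mortality. $\square$

The eigenvalue method that KDV use for $2\times2$ games is inconclusive here, because the linearization at $s^*$ has the eigenvalue zero. For dynamics that depend smoothly on payoffs, one usually sets this case aside as exceptional. Under best-reply matching it occurs on open sets of games.

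**Remark.** Propositions 8 and 10 extend to any number of players above three. Add players who have a dominant strategy and whose choices do not affect the best replies of the others. To keep a common payoff, add one unit to it for each new player who uses his dominant strategy.

## 7 The Stochastic Process

In a strict team game, $\{s^*\}$ is the only minimal curb set. By Proposition 9 of KDV, the long-run distribution of the process (1) is concentrated at $s^*$ for every $\theta$. What remains in question is whether the process gets there on its natural time scale $1/\theta$.

Call the process *fast* if for every $\varepsilon>0$ there are $T$ and $\theta_0>0$ such that

$$\Pr\big(|\sigma^{\lfloor T/\theta\rfloor}|\le\varepsilon\big)\ge1-\varepsilon$$

for all $\theta<\theta_0$ and all initial states.

**Proposition 12** *The process (1) is fast in $G_M$ if and only if $M$ is mortal. Hence no algorithm decides whether it is fast in a given strict team game.*

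**Proof.** Each increment of (1) is $\theta$ times the sum of the right-hand side of (2) and a bounded martingale difference. Over $T/\theta$ periods, the accumulated martingale terms have maximal mean square of order $\theta T$. By Gronwall's inequality, the distance between $\sigma^{\lfloor T/\theta\rfloor}$ and the solution of (2) at time $T$ tends to zero in probability as $\theta\to0$. This holds uniformly in the initial state.

If $M$ is mortal, the uniform convergence in Proposition 10(i) shows that the process is fast. If $M$ is immortal, then for every $T$ some solution has $|\sigma(T)|\ge1/600$. So the condition fails for $\varepsilon<1/600$. $\square$

## 8 Conclusion

With two players, myopic adjustment always leads to best-reply matching. With three, it can reproduce any admissible polynomial flow, and neither convergence nor the stability of a strict equilibrium can be decided. This is so even when interests coincide, the pure equilibrium is unique, and payoffs are known only approximately. A general stability criterion of the kind that KDV found out of reach does not exist, if it is to be checkable by an algorithm.

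Two limits should be noted. First, our games have very many strategies. Some growth is unavoidable, because there are only finitely many best-reply tables of each size. Second, Proposition 10 gives nonconvergent solutions but does not show that they have positive measure. We leave open whether convergence from almost every initial state is undecidable as well.

## Appendix

We prove Lemma 9. Notation in this appendix is local, and $\mathrm i$ is the imaginary unit. Tapes are encoded in Cantor sets as in Moore (1990), and a clock with a register is used as in Branicky (1995). Approximating such a construction by polynomials would normally corrupt the tape. We avoid this by letting the tape change through the monodromy of a linear differential equation, which is unaffected by small errors in the path.

**Step 1: Rewriting rules.** Choose $n$ and maps from $\{+,-\}^n$ onto the states and onto the tape symbols of $M$. Cut two infinite sign sequences $(\xi_1,\xi_2)$ into blocks of length $n$. Read $\xi_1$ as the tape to the left of the head. Read $\xi_2$ as the state, followed by the scanned cell and the tape to its right. Every pair then describes a configuration, and every configuration is described by some pair.

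A step of $M$ replaces the first two blocks of each sequence by suitable finite words. We obtain rules

$$(v_{j1},v_{j2})\to(v'_{j1},v'_{j2}),\qquad j=1,\dots,J,$$

whose left-hand sides are distinct pairs of words of length $l=2n$. We may assume $J\ge1$. The machine is immortal if and only if the rules can be applied forever to some pair of sequences.

**Step 2: Storing a sequence in a complex number.** On $\mathbb C\setminus\{-1,1\}$ consider

$$\frac{dx}{dz}=\frac{2\mathrm iz}{z^2-1}\,x+1. \tag{13}$$

Solving (13) along a path *transports* the value $x$ from its start to its end. The result depends only on the homotopy class of the path. Near zero,

$$x(z)=(1-z^2)^{\mathrm i}\Big[x(0)+\int_0^z(1-\zeta^2)^{-\mathrm i}d\zeta\Big].$$

Start at zero and go once counterclockwise around the circle $|z-1|=1$. The first factor is multiplied by $\lambda=e^{-2\pi}$. Shrinking the loop onto $[0,1]$, on which the integrand is bounded, shows that the integral equals $(1-\lambda^{-1})I$, where

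$$I=\int_0^1(1-\zeta^2)^{-\mathrm i}d\zeta=\frac{\Gamma(1/2)\Gamma(1-\mathrm i)}{2\,\Gamma(3/2-\mathrm i)}\ne0.$$

So this loop acts as $\varphi_+(x)=\lambda x+c$ with $c=(\lambda-1)I\ne0$. Equation (13) is invariant under $(z,x)\mapsto(-z,-x)$. Hence the counterclockwise loop $|z+1|=1$ acts as $\varphi_-(x)=\lambda x-c$. The reversed loops act as the inverse maps.

Let $D$ and $D'$ be the closed discs around zero with radii $2|c|$ and $\frac32|c|$. The sets $\varphi_+(D)$ and $\varphi_-(D)$ are disjoint subsets of $D$. For a word $v$, let $\varphi_v$ be the composition of the maps named by its letters, with the first letter outermost. Define

$$C_j=\varphi_{v_{j1}}(D)\times\varphi_{v_{j2}}(D),\qquad \Gamma_j=\big(\varphi_{v'_{j1}}\varphi_{v_{j1}}^{-1},\ \varphi_{v'_{j2}}\varphi_{v_{j2}}^{-1}\big).$$

Define $C_j'$ like $C_j$, with $D'$ in place of $D$. The sets $C_j$ are disjoint. In the maximum norm, $C_j$ is the closed $\varrho$-neighborhood of $C_j'$, where $\varrho=\lambda^l|c|/2$. The map $\Gamma_j$ is transport along a pair of loops $\gamma_j$, each composed of the two circles. These loops keep distance at least one from $\pm1$.

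A *run* is an infinite sequence of points $x^k\in C_{j_k}$ with $x^{k+1}=\Gamma_{j_k}x^k$.

If $M$ is immortal, there is a run with $x^k\in C'_{j_k}$ for all $k$. To see this, encode a sequence $\xi$ by $c\sum_{k\ge1}\xi_k\lambda^{k-1}\in D'$. Prefixing a word $v$ to $\xi$ applies $\varphi_v$ to its code.

Conversely, any run implies that $M$ is immortal. Assign to $x\in D$ a sequence $\operatorname{ad}(x)$ recursively. If $x=\varphi_\pm(x')$ with $x'\in D$, let it be the sign $\pm$ followed by $\operatorname{ad}(x')$. Otherwise let it be the constant sequence of plus signs. Then $\operatorname{ad}(\varphi_vx)=v\operatorname{ad}(x)$ for all $x\in D$. So $\operatorname{ad}$ turns a run into an infinite application of the rules.

**Step 3: A polynomial controller.** Parametrize $\gamma_j$, as a Lipschitz function, by the lower half of the unit circle, traversed counterclockwise. Set $\gamma_j=0$ on the upper half.

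Choose an integer $L\ge3|c|$ that bounds the modulus of every value obtained as follows: transport a point of $D$ along an initial piece of one of these loops, and then along a segment of length at most $1/4$. Choose a rational $\delta\in(0,1/40]$ such that transport within the disc $|z|\le\delta$ moves any $x$ with $|x|\le3|c|$ by at most $\varrho/4$.

The variables are a clock $\kappa\in\mathbb C$, a register $q\in\mathbb R$, and $x=(x_1,x_2)\in\mathbb C^2$. They range over the box $Q\subset\mathbb R^7$ defined by

$$|\operatorname{Re}\kappa|,|\operatorname{Im}\kappa|\le2,\qquad-1\le q\le J+2,\qquad|\operatorname{Re}x_r|,|\operatorname{Im}x_r|\le L+1.$$

Take a Lipschitz function $\ell:\mathbb C^2\to[1,J]$ that equals $j$ on $C_j$. Take a piecewise linear function $\chi$ that equals one on $[-\frac13,\frac13]$ and vanishes outside $(-\frac12,\frac12)$. Let $Z$ and $P$ be polynomials in the real coordinates, with rational coefficients, that are within $\delta$ on $Q$ of

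$$Z^0(\kappa,q)=\min\{1,2|\kappa|\}\sum_j\chi(q-j)\,\gamma_j(\kappa/|\kappa|),$$

$$P^0(\kappa,q,x)=6(J+1)(\operatorname{Im}\kappa)^+(\ell(x)-q),$$

respectively. Writing $z=(z_1,z_2)=Z(\kappa,q)$, consider the system

$$\dot\kappa=\mathrm i\kappa,\qquad\dot q=P(\kappa,q,x),\qquad\dot x_r=\Big(\frac{2\mathrm iz_rx_r}{z_r^2-1}+1\Big)\dot z_r\quad(r=1,2). \tag{14}$$

Here $\dot z_r$ is computed by the chain rule and is a polynomial. Whatever the approximation errors, $x$ is transported exactly along the path $z(t)$.

A *round* is a time interval of length $2\pi$ that starts when $\kappa$ is real and positive. Consider a solution in $Q$ with $|\kappa|\ge1/2$. In the first half of a round, $|z_r|\le\delta$. Transporting $x(t)$ from $z(t)$ straight back to zero therefore gives the same point $\hat x$ throughout this half. We call $\hat x$ the *reading* of the round.

*Claim.* Suppose that $|q-j|\le J+1$ at the start of a round, and that $x$ is within $\varrho/2$ of $C_j'$ at some moment of the first half. Then $\hat x\in C_j$. In the second half, $|q-j|\le1/3$ and $z$ is within $\delta$ of $\gamma_j(\kappa/|\kappa|)$. The next reading is $\Gamma_j\hat x$.

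To prove the claim, note that by the choice of $\delta$, both $\hat x$ and all values of $x$ in the first half lie in $C_j$. So $\ell(x)=j$ during that half. The integral of $\operatorname{Im}\kappa$ over the half is $2|\kappa|\ge1$. At its end, therefore,

$$|q-j|\le(J+1)e^{-6(J+1)}+\pi\delta\le\tfrac16+\pi\delta.$$

In the second half $|\dot q|\le\delta$, so $|q-j|\le\frac16+2\pi\delta\le\frac13$. Hence $z$ follows $\gamma_j$ within $\delta$. Close the path of $z$ by segments to zero. A straight-line homotopy deforms it into $\gamma_j$ without meeting $\pm1$, which proves the claim.

Now multiply (14) by $|z_1^2-1|^2|z_2^2-1|^2$ and by the nonnegative affine functions that define the faces of $Q$. The result is a polynomial field $g$ with rational coefficients that vanishes on the boundary of $Q$. On compact subsets of the interior where $z_r\ne\pm1$, it differs from (14) by a change of speed that is bounded above and below.

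Define a Lipschitz function on $Q$ by

$$\begin{aligned}\alpha={}&\big||\kappa|-1\big|+\operatorname{dist}(q,[0,J+1])+\sum_r(|x_r|-L)^++\sum_{r,\pm}\big(\tfrac12-|z_r\pm1|\big)^+\\&+(\operatorname{Im}\kappa)^+\Big(\operatorname{dist}\big(x,\textstyle\bigcup_jC_j'\big)-\varrho/4\Big)^+.\end{aligned}$$

Fix a rational $\alpha_0$ with $0<\alpha_0\le\min\{1/4,\varrho/8\}$. We need two facts.

*(A) If a solution of $g$ has $\alpha<\alpha_0$ for all $t\ge0$, then $M$ is immortal.*

Such a solution stays in a compact subset of the interior on which $|z_r\pm1|\ge1/4$. After a change of speed, it solves (14) for all $t\ge0$. It has $|\kappa|>3/4$, and $|q-j|\le J+1$ for all $j$. At the middle of the first half of each round, $\operatorname{Im}\kappa>3/4$. So at that moment $x$ is within $\varrho/4+\frac43\cdot\varrho/8<\varrho/2$ of some $C_j'$. By the claim, the readings form a run.

*(B) If $M$ is immortal, some solution of $g$ has $\alpha=0$ for all $t\ge0$.*

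Take a run with $x^k\in C'_{j_k}$. Start (14) from $\kappa=1$ and $q=1$, with $x$ chosen so that the first reading is $x^0$. Suppose inductively that a round starts with reading $x^k$ and with $q\in[\frac23,J+\frac13]$. The following bounds hold as long as the solution remains in $Q$.

In the first half, $x$ is within $\varrho/4$ of $x^k$. The register moves toward $j_k$, apart from a drift of at most $\pi\delta$, and so stays in $[0,J+1]$. In the second half, the claim gives $|q-j_k|\le1/3$. The homotopy in its proof gives $|x_r|\le L$. Throughout the round, $|z_r\pm1|\ge3/4$.

These bounds keep the solution away from the boundary of $Q$, so they hold for the entire round, and $\alpha=0$. The next reading is $x^{k+1}$, which completes the induction. Changing the speed gives (B).

**Step 4: An alarm.** Put $w_0=1/800$. Using a Lipschitz constant for $\alpha$ and a bound for $g$, choose a rational $s_0>0$ such that $\alpha$ changes by at most $\alpha_0/2$ in time $s_0$ along solutions of $g$. Choose an integer $C$ with $s_0(C\alpha_0/2-1)>2$. Let $\tilde\alpha$ be a polynomial with rational coefficients that is within $w_0^2/4$ of $C\alpha+w_0^2/2$ on $Q$. Then $\tilde\alpha>C\alpha\ge0$, and $\tilde\alpha<w_0^2$ wherever $\alpha=0$.

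Adjoin to $g$ the equation

$$\dot w=(1-w)\big(\tilde\alpha+w(w-2w_0)\big),\qquad w\in[0,1],$$

and rescale $Q$ to the unit cube. The resulting field $f$ on $[0,1]^8$ is admissible.

All choices above are effective. The numbers $c$ and $\lambda$ are computable, and $L$ and $\delta$ can be obtained from Gronwall's inequality for (13). The functions $Z^0$, $P^0$, and $\alpha$ are computable and have computable Lipschitz bounds. Their approximations can therefore be obtained by rounding the coefficients of Bernstein polynomials.

To prove part (ii) of the lemma, take the solution in (B) with $w(0)=w_0/2$. Along it, $\dot w<0$ whenever $w=w_0$, so $w\le w_0$ forever. The clock moves at a speed that is bounded below, so $f$ is bounded away from zero.

To prove part (i), suppose that a complete solution has $w<1$ at some time. In the region $w\ge3w_0$ we have $\dot w\ge3w_0^2(1-w)$. Hence $w<3w_0$ at all sufficiently early times. By Lemma 2(i), there is then a complete solution with $w\le3w_0$ at all times.

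Suppose $\alpha\ge\alpha_0$ at some moment on this solution. Then $\alpha\ge\alpha_0/2$ for a period of length $s_0$. During that period $\dot w\ge\frac12(C\alpha_0/2-1)$, so $w$ rises by more than one, which is impossible. Thus $\alpha<\alpha_0$ throughout, and $M$ is immortal by (A). $\square$
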